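# Evaluating Top-$m$ Selection: The Minimax Price of the Winner's Curse

Claude

*Autonomous unpublished manuscript*

## Abstract

The $m$ best-looking of $n$ noisy candidates look better than they are. This paper determines how accurately their total true value can be estimated from the data that selected them. For independent unit-variance Gaussian measurements with arbitrary means, the minimax mean squared error is

$$(1+o(1))\,\frac{n\varphi(z)}{\pi}\Big(\sqrt{\log m}+\frac{z}{2\pi}\log\log m\Big),\qquad z=\Phi^{-1}(1-m/n),$$

as $m\to\infty$, uniformly in $n\ge 2m$. We give an explicit estimator and a matching lower bound, with no prior, separation condition or held-out data. We also obtain the order of the risk for every $m$ and the optimal width of fixed-width confidence intervals. In particular, the average value of the winners can be estimated with uniformly vanishing mean squared error exactly when $m\gg\log n\cdot\log\log\log n$.

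## 1 Introduction

A learner who keeps the most promising candidates usually also has to report how good they are. This need arises when (i) launching the best features from many A/B tests [13], (ii) shortlisting learning algorithms after independent noisy runs, or (iii) spending a budget on the options with the highest predicted payoff [9, 10, 11]. The observed scores overstate the answer because selection favors positive noise. This is the winner's curse, or optimizer's curse [16]. Holding out data removes the bias but degrades the selection.

For a single winner, the minimax question goes back at least to Sackrowitz and Samuel-Cahn [15]. For many winners, recent work corrects the in-sample value using versions of Stein's identity [3, 9, 10]. Those guarantees measure error on the scale of the whole population, so they say little when a small fraction is kept. To our knowledge, even the order of the minimax risk was unknown for growing $m$. *We determine this order for every budget, and the leading constant whenever $m\to\infty$ and $m\le n/2$.*

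In **Section 3**, we review earlier corrections and the obstacles to making them optimal. In **Section 4.1**, we reduce the problem to estimating a density at the random selection cutoff and construct a kernel for that task. In **Section 4.2**, we bound the risk of the resulting estimator, allowing unequal variances and shrinkage-based rankings. In **Section 4.3**, we show that no estimator does better, and we treat confidence intervals. Complete proofs are in the appendices.

## 2 Preliminaries

We observe $Y_i=\mu_i+\xi_i$ for $i\in[n]$, where $\mu\in\mathbb R^n$ is unknown and the $\xi_i$ are independent standard normal variables. Let $S$ contain the indices of the $m$ largest observations. The estimand and its minimax risk are

$$T=\sum_{i\in S}\mu_i,\qquad R(n,m)=\inf_{\hat T}\sup_{\mu\in\mathbb R^n}\mathbb E_\mu(\hat T-T)^2 .$$

The estimand is random: it is the value of the selection actually made. Unless stated otherwise, $1\le m\le n/2$.

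Our upper bound covers a *weighted problem* with known $v_i\in[1,\kappa]$ and $w_i\in[-1,1]$. There, $S$ contains the indices of the $m$ largest scores $Y_i/v_i$, and $T=\sum_{i\in S}w_i\mu_i$. The basic problem has $v_i=w_i=1$. The *cutoff* $\tau$ is the $m$th largest score. The *optimism* is

$$Q=\sum_{i\in S}w_i\xi_i=\sum_{i\in S}w_iY_i-T .$$

**Notation.** Let $\varphi$ and $\bar\Phi=1-\Phi$ be the standard normal density and upper tail, and let $u_-=\max(-u,0)$. Put

$$z=\bar\Phi^{-1}(m/n),\quad L=1+z,\quad D=n\varphi(z),\quad \ell=\log m,$$

and, for $m\ge16$,

$$\Omega=\sqrt\ell+\frac{z}{2\pi}\log\ell,\qquad \sigma^2=\frac{D\Omega}{\pi}.$$

All $o(\cdot)$ terms refer to $m\to\infty$ and are uniform in $n\ge2m$, $\mu$, $v$ and $w$. These terms and the constants $c,C>0$ may depend on parameters declared fixed.

The standard Gaussian tail bounds, including $\varphi(x)\asymp(1+x)\bar\Phi(x)$ for $x\ge0$, give

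$$zm\le D\asymp mL,\qquad L^2\asymp\log(en/m),\qquad n/m\ge e^{z^2/2}. \tag{1}$$

We also use

$$\Omega/L\to\infty,\qquad \Omega\le CL\sqrt\ell,\qquad mL^2=o(\sigma^2). \tag{2}$$

## 3 Challenges and Previous Work

### 3.1 Previous Approaches

The uncorrected estimator $\sum_{i\in S}Y_i$ has worst-case risk of order $m^2\log(en/m)$. Classical improvements concern one selected mean [4, 15]. Modern selective inference gives intervals for individual winners [1, 19], but adding $m$ such intervals gives a width of order at least $m$.

Empirical Bayes methods pool information by modeling the means as draws from a common distribution [5, 14]. Zhang [18] develops efficiency theory for sums that involve both observations and latent parameters.

In data-driven optimization, Ito et al. [11] estimate optimism by perturbing the optimization problem. Gupta and Rusmevichientong [9] and Gupta et al. [10] give Stein-type and sensitivity-based corrections that allow coupling constraints, including a budget. Their frameworks are more general than ours, but they do not identify the minimax risk of top-$m$ evaluation.

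### 3.2 Shortcomings and Challenges

The first challenge is that the cutoff depends on all observations. A standard remedy is to write the selected sum as a threshold-indexed process evaluated at an order statistic, and then replace that statistic by a population quantile. Boehmer et al. [2] do this for budgeted treatment allocation, with a fixed selected fraction and a positive density at the quantile. We use the same decomposition but have neither condition. With arbitrary means, the cutoff can fall in a long, nearly empty gap.

The second challenge appears when $m\ll n$. The density of observations can then grow like $e^{zu}$ at distance $u$ below the cutoff. A correction must suppress these many unselected observations while remaining almost unbiased. The conflict between the two requirements produces the $\log\log m$ term.

### 3.3 Work by Chen et al.

The closest estimator is ASSURE, due to Chen, Lei, Sudijono, Sun and Xie [3]. For a fixed threshold $t$, it uses the identity

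$$\mathbb E\big[\xi_i\mathbf 1\{Y_i\ge t\}\big]=\varphi(t-\mu_i) \tag{3}$$

and estimates the right side by a sinc kernel with frequency of order $\sqrt{\log n}$. This gives squared error of order $n\sqrt{\log n}$ for the total value of a threshold rule. The factor $\sqrt{\log n}$ also appears in Gaussian mixture density estimation [12], and exact constants are known for related analytic classes [8].

We take (3), and the idea of estimating its right side with a kernel, from this literature [3, 9]. For $m$ proportional to $n$, our upper bound has the same order as theirs. Our contributions in that regime are the matching lower bound and the exact constant under a hard budget.

For smaller budgets, the sinc kernel can lose a polynomial factor. It decays only like $1/|u|$, so at $\mu=0$ the bulk of the observations alone contributes variance of order $n/L^2$.

## 4 Methodology

### 4.1 Cutoff Estimator

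We first show that (3) remains accurate at the random cutoff. Let $p_i$ be the density of $Y_i$, and define

$$N(t)=\sum_i\mathbb P(Y_i\ge v_it),\qquad b(t)=\sum_iw_i\,p_i(v_it),\qquad J=\{t:|N(t)-m|\le m^{2/3}\}.$$

For $m\ge2$, $J$ is a compact interval $[t_-,t_+]$.

**Lemma 4.1.** *Let $m\ge2$. Suppose the means are deterministic, or are independent random variables independent of the noise. Then*

$$\mathbb P(\tau\notin J)\le2e^{-cm^{1/3}},\qquad \mathbb E\big[(Q-b(\tau))^2\,\mathbf 1\{\tau\in J\}\big]\le CmL^2 .$$

By (2), this error is negligible. Both the upper and the lower bound therefore reduce to estimating $b(\tau)$.

Fix $\eta\in(0,1/20)$ and set

$$\Omega_0=(1+\eta)\sqrt\ell,\qquad W=\frac{2(1+2\eta)L}{\pi},\qquad \rho=\frac1{\log\ell}.$$

For complex $s$, let

$$\chi(s)=\frac{\cos((s-z/4)/W)}{\cosh(\Omega_0/W)},\qquad q(s)=\frac1{(1+\chi(s))(1+\rho\chi(s))^3},\qquad \Psi(s)=1-e^{-15\ell q(s)}.$$

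Our kernel and our estimate of $b$ are

$$K(u)=\frac1{2\pi}\int_{\mathbb R}\Psi(\mathrm i\omega)e^{\mathrm i\omega u}\,d\omega,\qquad \hat b(t)=\sum_{i=1}^nw_iK(Y_i-v_it). \tag{4}$$

The *cutoff estimator* is

$$\hat T=\sum_{i\in S}w_iY_i-\operatorname{clip}_{[-2D,2D]}\big(\hat b(\tau)\big).$$

It requires one order statistic and $n$ evaluations of a kernel that depends only on $n$, $m$ and $\eta$.

**Intuition for the Two Terms.** The following explanation is informal and is not used in the proofs. Small bias requires $\Psi$ to be polynomially close to one, in terms of $m$, up to frequencies near $\sqrt{\log m}$. Small variance requires $\Psi$ to be controlled on a complex strip of width $z/2$. On such a strip, the logarithm of a small bounded analytic function can shrink at exponential rate at most $2\pi/z$. It therefore takes a further frequency range of $(z/2\pi)\log\log m$ for $\Psi$ to fall to zero. The variance is the total range $\Omega$ times $D/\pi$.

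**Unequal Variances and Shrinkage.** Suppose the raw measurements $X_i$ have known standard deviations $s_i\le1$ and are ranked by fixed scores $a_iX_i+a_i'$, with $a_i>0$. Take

$$Y_i=(X_i+a_i'/a_i)/s_i,\qquad w_i=s_i,\qquad v_i\propto1/(a_is_i).$$

The optimism of the raw selected sum is then exactly $Q$. So the same correction applies whenever the numbers $a_is_i$ have bounded ratios.

### 4.2 Risk of the Cutoff Estimator

**Theorem 4.2.** *Fix $\kappa\ge1$ and $\eta\in(0,1/20)$. In the weighted problem,*

$$\sup_{\mu\in\mathbb R^n}\mathbb E_\mu(\hat T-T)^2\le(1+2\eta+o(1))\,\sigma^2 .$$

The proof, in Appendix B, never bounds the length of $J$. It uses only that $J$ contains few scores in expectation. This is why no density or separation condition is needed.

### 4.3 Optimality of the Cutoff Estimator

**Theorem 4.3.** *As $m\to\infty$, uniformly in $n\ge2m$,*

$$R(n,m)=(1+o(1))\,\frac{n\varphi(z)}{\pi}\Big(\sqrt{\log m}+\frac z{2\pi}\log\log m\Big).$$

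The lower bound, proved in Appendix C, applies to all estimators. It perturbs the distribution of the means so that the density of the observations acquires a narrow peak at the cutoff. The extra narrowing comes from a degree-$k$ product whose phase grows at rate $\log k$. This is the logarithmic effect known from polynomial approximation with weight $e^{-|x|}$ [6].

**Corollary 4.4.** *With universal constants, for all $1\le m\le n/2$,*

$$R(n,m)\asymp m\sqrt{\log(en/m)\log(em)}+m\log(en/m)\log\log(16m).$$

*For $n/2<m<n$, we have $R(n,m)\asymp n+R(n,n-m)$. Moreover, as $n\to\infty$ with $m\le n/2$, the minimax risk for the average $T/m$ tends to zero if and only if*

$$\frac{m}{\log n\cdot\log\log\log n}\to\infty .$$

The main regimes are as follows.

| Budget | Order of uncorrected risk | Minimax risk |
|---|---|---|
| $m$ fixed | $\log n$ | $\asymp\log n$ |
| $m\sim n^\gamma$, $0<\gamma<1$ | $m^2\log n$ | $\sim\frac{1-\gamma}{\pi^2}\,m\log n\log\log n$ |
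| $m\sim\gamma n$, $0<\gamma<1/2$ | $n^2$ | $\sim\frac{\varphi(\bar\Phi^{-1}(\gamma))}{\pi}\,n\sqrt{\log n}$ |

**Confidence Intervals.** Let $h_\alpha(n,m)$ be the infimum of the deterministic half-widths $h$ for which some estimator satisfies $\inf_\mu\mathbb P_\mu(|\hat T-T|\le h)\ge1-\alpha$.

**Theorem 4.5.** *For fixed $\alpha\in(0,1)$, we have $h_\alpha(n,m)=(\bar\Phi^{-1}(\alpha/2)+o(1))\,\sigma$.*

**Scope.** The results assume independent Gaussian noise with known variances. For bounded $m$, we obtain the order of the risk but not its constant. Convergence to the leading term can be very slow, and the numerical constants in $K$ are not tuned for finite samples.

---

## A Additional Material for Section 4.1

**Lemma A.1.**

*(a) Let $f=G*\varphi$, where $G$ is a nonnegative measure of mass $n$. If $\int_0^\infty f\le am$ with $a\in[1,2]$, then for all $u$,*

$$f(u)\le aDe^{zu_-},\qquad \int_u^\infty f\le Cm(1+L|u|)e^{zu_-}.$$

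*(b) If events $A_i$ satisfy $\sum_i\mathbb P(A_i)\le2m$, then $\sum_i\mathbb E|\xi_i|^j\mathbf 1_{A_i}\le CmL^j$ for $j=2,4$. In particular, $\mathbb EQ^4\le Cm^4L^4$.*

*Proof.* (a) The function $\varphi(x)-z\bar\Phi(x)$ has derivative $(z-x)\varphi(x)$, so it is maximized at $x=z$. Integrating this bound at $x=u-\mu$ against $G(d\mu)$ gives

$$f(u)\le U(u):=D+z\Big(\int_u^\infty f-m\Big).$$

Since $zm\le D$, we have $U(0)\le aD$. Also $U'=-zf\in[-zU,0]$. Hence $U(u)\le U(0)e^{zu_-}$, which proves the first claim. Integrating it over $[u,0]$ when $u<0$ proves the second.

(b) Split at $|\xi_i|=L$. The sum is at most $2mL^j+CnL^j\bar\Phi(L)$, and $n\bar\Phi(L)\le m$. For the last claim, use $Q^4\le m^3\sum_i\xi_i^4\mathbf 1\{i\in S\}$. ∎

### A.1 Proof of Lemma 4.1

If $\tau<t_-$, fewer than $m$ scores are at least $t_-$, although their expected number is $m+m^{2/3}$. If $\tau>t_+$, at least $m$ scores exceed $t_+$, although their expected number is $m-m^{2/3}$. Both counts are sums of independent indicators with total variance at most $2m$. Bernstein's inequality gives the first claim.

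By (3), averaged over $\mu_i$ if it is random, the process

$$Z(t)=\sum_iw_i\xi_i\mathbf 1\{Y_i\ge v_it\}-b(t)$$

is centered. Almost surely, $Q-b(\tau)=Z(\tau)$.

Symmetrize with independent random signs $\epsilon_i$. Given the means and the noise, the symmetrized process runs through partial sums in decreasing order of score. Doob's inequality therefore gives

$$\mathbb E\sup_{t\in J}Z(t)^2\le4\,\mathbb E\sup_{t\in J}\Big(\sum_i\epsilon_iw_i\xi_i\mathbf 1\{Y_i\ge v_it\}\Big)^2\le16\sum_i\mathbb E\,\xi_i^2\mathbf 1\{Y_i\ge v_it_-\}.$$

Since $N(t_-)\le2m$, Lemma A.1(b) bounds this by $CmL^2$. ∎

## B Additional Material for Section 4.2

We need three properties of the kernel, which we prove in Appendix B.1.

**Lemma B.1.** *For large $m$, $K$ is real and smooth, its derivatives are bounded, and $\|K\|_\infty\le C\Omega$. Moreover:*

*(a) $|\mathbb EK(\xi_1-\lambda)-\varphi(\lambda)|\le m^{-1/2}\big(\varphi(z)+CL\bar\Phi(\lambda)\big)$ for every $\lambda\in\mathbb R$.*

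*(b) $\int K(u)^2e^{zu_-}\,du\le(1+2\eta+o(1))\,\Omega/\pi$.*

*(c) $\int\big(K(u)^2+\Omega^{-2}K'(u)^2\big)e^{zu_-+\eta L|u|/2}\,du\le C\Omega$.*

*Proof of Theorem 4.2.* Fix $\mu$. Let

$$f_t(u)=\sum_i\varphi(u+v_it-\mu_i)$$

be the sum of the densities of the variables $Y_i-v_it$. For $t\in J$, we have $\int_0^\infty f_t=N(t)\le2m$, so Lemma A.1(a) applies to $f_t$. In particular $|b(t)|\le f_t(0)\le2D$, and clipping cannot increase the distance to $b(t)$.

Summing Lemma B.1(a) at $\lambda=v_it-\mu_i$ gives

$$\sup_{t\in J}|\mathbb E\hat b(t)-b(t)|\le m^{-1/2}(D+CmL)\le C\sqrt m\,L .$$

Let $H(t)=\hat b(t)-\mathbb E\hat b(t)$, and choose $t_0\in J$ with $N(t_0)=m$. For $t\in J$, we have $H(t)^2\le H(t_0)^2+2\int_J|HH'|$. Thus, on $\{\tau\in J\}$,

$$|\hat T-T|\le|H(t_0)|+\Big(2\int_J|HH'|\Big)^{1/2}+|Q-b(\tau)|+C\sqrt m\,L. \tag{5}$$

On this event, the last two terms have $L^2$ norm $o(\sigma)$ by Lemma 4.1 and (2).

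The complementary event is negligible. By Cauchy–Schwarz, Lemma A.1(b) and the clipping,

$$\mathbb E\big[(\hat T-T)^2\mathbf 1\{\tau\notin J\}\big]\le Cm^2L^2e^{-cm^{1/3}}=o(\sigma^2).$$

For the first term in (5), independence, Lemma A.1(a) with $a=1$, and Lemma B.1(b) give

$$\mathbb EH(t_0)^2\le\int K^2f_{t_0}\le(1+2\eta+o(1))\,\sigma^2. \tag{6}$$

It remains to show that $\mathbb E\int_J|HH'|=o(\sigma^2)$. Put $M(u)=\int_Jf_t(u)\,dt$. By independence and Cauchy–Schwarz,

$$\mathbb E\int_J|HH'|\le\kappa\Big(\int K^2M\Big)^{1/2}\Big(\int K'^2M\Big)^{1/2}. \tag{7}$$

Because $v_i\ge1$,

$$M(u)\le\sum_i\big[\bar\Phi(u+v_it_--\mu_i)-\bar\Phi(u+v_it_+-\mu_i)\big].$$

This gives $M(0)\le2m^{2/3}$. With Lemma A.1(a) applied to $f_{t_-}$, it also gives

$$M(u)\le Cm(1+L|u|)e^{zu_-}. \tag{8}$$

The identity $\varphi(x+u)^2=e^{u^2}\varphi(x)\varphi(x+2u)$ and Cauchy–Schwarz yield a second bound,

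$$M(u)\le e^{u^2/2}\sqrt{M(0)M(2u)}\le Cm^{5/6}e^{u^2/2}(1+L|u|)e^{zu_-}. \tag{9}$$

Use (9) when $u^2\le\ell/6$, where $e^{u^2/2}\le m^{1/12}$. Use (8) otherwise, where $e^{-\eta L|u|/4}\le e^{-\eta\sqrt\ell/10}$. Since $1+L|u|\le Ce^{\eta L|u|/4}$, we obtain for all $u$

$$M(u)\le Cm\,e^{-\eta\sqrt\ell/10}\,e^{zu_-+\eta L|u|/2}.$$

By Lemma B.1(c), the right side of (7) is at most $Cm\Omega^2e^{-\eta\sqrt\ell/10}$. By (1) and (2), this is at most $C\sigma^2\sqrt\ell\,e^{-\eta\sqrt\ell/10}=o(\sigma^2)$. Minkowski's inequality in (5) finishes the proof. ∎

### B.1 Proof of Lemma B.1

Write

$$s=x+\mathrm i\omega,\qquad y=\frac{x-z/4}{W},\qquad r=r(\omega)=\frac{\cosh(\omega/W)}{\cosh(\Omega_0/W)}.$$

**The Wide Strip.** Suppose $|x-z/4|\le3L/4$. This strip contains $0\le x\le z$, and on it $|y|\le3\pi/8$. The formula

$$\cos(y+\mathrm i\omega/W)=\cos y\cosh(\omega/W)-\mathrm i\sin y\sinh(\omega/W)$$

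shows that $|\arg\chi|\le|y|$ and $r/3\le|\chi|\le r$. Hence $1+\chi$ and $1+\rho\chi$ have arguments of absolute value at most $|y|$, and

$$\frac1{(1+r)(1+\rho r)^3}\le|q|\le\min\Big(\frac3r,\frac{81}{\rho^3r^4}\Big). \tag{10}$$

So $\Psi$ is analytic on the strip and decays exponentially in $|\omega|$. It also satisfies $\Psi(\bar s)=\overline{\Psi(s)}$. Thus $K$ is real and smooth with bounded derivatives. By Cauchy's theorem, for every $x$ in the strip,

$$K(u)=\frac1{2\pi}\int\Psi(s)e^{su}\,d\omega. \tag{11}$$

**Proof of (a).** If $\rho r\le1/20$, then $|\arg q|\le3\pi/8+3/20$, and so $\operatorname{Re}q\ge|q|/5$. If $\rho r>1/20$, then $|q|\le60\rho$ by (10). In both cases,

$$|1-\Psi|\le e^{900\rho\ell}=m^{o(1)}.$$

For $|\omega|\le\Omega_0$, we have $r\le1$. For large $m$ the first case then applies, and $|q|\ge2/5$, so $|1-\Psi|\le1/m$. Consequently, for large $m$ and throughout the wide strip,

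$$\int|1-\Psi(x+\mathrm i\omega)|\varphi(\omega)\,d\omega\le\frac1m+m^{o(1)}e^{-\Omega_0^2/2}\le m^{-1/2}. \tag{12}$$

Let $x$ be the point of $[0,z]$ nearest to $\lambda$. By (11) and Fourier inversion for $\varphi$,

$$\mathbb EK(\xi_1-\lambda)-\varphi(\lambda)=\frac1{2\pi}\int(\Psi(s)-1)\,e^{s^2/2-s\lambda}\,d\omega .$$

Since $x\lambda\ge x^2$, the exponential has modulus at most $e^{-x^2/2-\omega^2/2}$. By (12), the absolute bias is at most $m^{-1/2}\varphi(x)$. If $\lambda\ge z$, then $\varphi(x)=\varphi(z)$. Otherwise $\varphi(x)\le CL\bar\Phi(x)\le CL\bar\Phi(\lambda)$. This proves (a).

**The Narrow Strip.** Suppose now that $|x-z/4|\le(1+\eta)L/4$. This strip contains $-\eta L/4\le x\le z/2+\eta L/4$. On it,

$$|\arg q|\le4|y|\le\frac\pi2\cdot\frac{1+\eta}{1+2\eta},$$

so $\operatorname{Re}q\ge c|q|$. It follows that

$$|1-\Psi|\le e^{-c\ell|q|},\qquad|\Psi|\le\min(2,15\ell|q|). \tag{13}$$

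Let $r_1=(\ell/\rho^3)^{1/4}$, and define $\Omega_1>0$ by $r(\Omega_1)=r_1$. Then

$$\Omega_1=\Omega_0+W\log r_1+O(W)=(1+\eta)\sqrt\ell+(1+2\eta+o(1))\frac L{2\pi}\log\ell .$$

Therefore $\Omega_1\asymp\Omega$, $\Omega_1\le(1+2\eta+o(1))\Omega$, and $W=o(\Omega)$.

For $|\omega|\ge\Omega_1$, (10) and (13) give

$$|\Psi|\le C(r_1/r)^4\le Ce^{-4(|\omega|-\Omega_1)/W}.$$

For $|\omega|\le\Omega_1$, we have $(1+\rho r)^3\le8\rho^3r_1^3=8\ell/r_1$, because $\rho r_1\ge1$. Hence $\ell|q|\ge r_1/(8(1+r))$, and

$$|1-\Psi|\le C\,\frac{1+r}{r_1}\le C\big(r_1^{-1}+e^{-(\Omega_1-|\omega|)/W}\big).$$

Since $r_1\to\infty$, these bounds imply, uniformly on the narrow strip,

$$\int\big|\Psi-\mathbf 1\{|\omega|\le\Omega_1\}\big|^2d\omega=o(\Omega),\qquad\int\big(|\Psi|+|\Psi|^2+\Omega^{-2}|s\Psi|^2\big)d\omega\le C\Omega. \tag{14}$$

**Proof of (b) and (c).** By (11), $K(u)e^{-xu}$ and $K'(u)e^{-xu}$ are the inverse Fourier transforms of $\Psi$ and $s\Psi$ on the line $\operatorname{Re}s=x$. Taking $x=0$ in (14) gives $\|K\|_\infty\le C\Omega$. Plancherel's identity at $x=-\eta L/4$ and at $x=z/2+\eta L/4$ gives (c).

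Applying the first part of (14) at $x=0$ and $x=z/2$ gives

$$\|K\|_2^2=(1+o(1))\,\Omega_1/\pi,\qquad\|K(u)(e^{-zu/2}-1)\|_2^2=o(\Omega).$$

Since $e^{zu_-/2}\le1+|e^{-zu/2}-1|$, the triangle inequality proves (b). ∎

## C Additional Material for Section 4.3: Main Result

From now on, $v_i=w_i=1$. The lower bound rests on the following family, which we construct in Appendix C.1.

**Lemma C.1.** *Fix $\eta\in(0,1/20)$. There are functions $f,\dot f$ and a number $\Delta>0$, depending on $n,m,\eta$, with $\Delta^2\ge(1-12\eta-o(1))\sigma^2$ and the following properties. For each fixed $B$, all large $m$, and all $|\theta|\le B$:*

*(a) $f_\theta:=f+\theta\dot f$ equals $G_\theta*\varphi$ for a nonnegative measure $G_\theta$ of mass $n$.*

*(b) $\sup|\dot f/f|=o(1)$ and $c\le\int\dot f^2/f\le1+o(1)$.*

*(c) $\dot f(t)=(1+o(1))\Delta$, uniformly in $\theta$ and in $t\in J_\theta:=\{t:|\int_t^\infty f_\theta-m|\le m^{2/3}\}$.*

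*Proof of Theorem 4.3.* The upper bound follows from Theorem 4.2, because $\eta$ is arbitrary.

For the lower bound, let $\tilde T$ be any estimator and let $\tilde R$ be its worst-case risk. Given $\theta$, draw the means independently from $G_\theta/n$. The observations are then i.i.d. with density $f_\theta/n$. By (b), their total Fisher information is

$$I(\theta)=\int\dot f^2/f_\theta\le1+o(1).$$

Define the statistic

$$\tilde\theta=\frac{\sum_{i\in S}Y_i-\tilde T-f(\tau)}{\Delta}.$$

It satisfies

$$\Delta(\tilde\theta-\theta)=(T-\tilde T)+\big(Q-f_\theta(\tau)\big)+\theta\big(\dot f(\tau)-\Delta\big). \tag{15}$$

Lemma 4.1 applies with $b=f_\theta$ and $J=J_\theta$. On $\{\tau\in J_\theta\}$, the last two terms of (15) therefore have $L^2$ norm $o(\Delta)$, by (2) and (c). The complementary event has probability $o(1)$. If $\hat\theta$ is $\tilde\theta$ clipped to $[-B,B]$, then uniformly in $|\theta|\le B$,

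$$\big(\mathbb E_\theta(\hat\theta-\theta)^2\big)^{1/2}\le\sqrt{\tilde R}/\Delta+o(1).$$

The van Trees inequality [7] applies to a regular one-parameter model and an absolutely continuous prior density that vanishes at the endpoints of its interval. It states that every estimator has Bayes risk at least $1/(\mathbb EI(\theta)+I_0)$, where $I_0$ is the Fisher information of the prior. Our model is linear in $\theta$ with bounded score, so it is regular.

The prior $B^{-1}\cos^2(\pi\theta/(2B))$ on $[-B,B]$ has $I_0=\pi^2/B^2$. Hence

$$\tilde R\ge\frac{1-12\eta-o(1)}{1+\pi^2/B^2}\,\sigma^2 .$$

The $o(1)$ term does not depend on $\tilde T$. Let $m\to\infty$, then $B\to\infty$ and $\eta\to0$. ∎

### C.1 Proof of Lemma C.1

**Step 1: A Narrow Peak.** Write $\operatorname{sinc}x=\sin(x)/x$. We choose a variance $V$, a frequency $\omega_0$ and a window $\zeta$ in two cases.

- *Case I: $z^2\le\ell/\log\ell$.* Take $V=1/\eta$, $\omega_0=(1-\eta)\sqrt\ell$, $d=\lceil VL^2\rceil$, and $\zeta(u)=e^{-u^2/(2V)}\operatorname{sinc}(u/\sqrt d)^{2d}$.
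- *Case II: $z^2>\ell/\log\ell$.* Take $V=2$, $\omega_0=0$, and $\zeta(u)=e^{-u^2/(2V)}$.

We have $|\operatorname{sinc}x|\le e^{-x^2/6}$ for $|x|\le\pi$, and $|\operatorname{sinc}x|\le1/\pi$ otherwise. So in both cases,

$$\zeta(u)^2\le e^{-u^2/2}+e^{-4VL^2-u^2/V}. \tag{16}$$

Also $1-u^2\le\zeta(u)\le1$ for $|u|\le1$.

Set $k=\lfloor\ell/\log\ell\rfloor$, $\delta=\eta z/k$ and $\beta=(1-8\eta)k/(2\pi\eta)$. Define

$$P(X)=\prod_{j=1}^k\Big(1+\frac{\mathrm i\beta X}j\Big),\qquad F(u)=e^{\mathrm i\omega_0u}P(\sinh\delta u),\qquad g(u)=e^{-zu/4}\zeta(u)\,\frac{\operatorname{Im}F(u)}u .$$

The height of the peak is

$$\Omega':=g(0)=\omega_0+(1-8\eta)\frac z{2\pi}\sum_{j\le k}\frac1j .$$

The harmonic sum is $(1+o(1))\log\ell$, and in Case II we have $\sqrt\ell=o(\Omega)$. Thus, in both cases,

$$(1-8\eta-o(1))\,\Omega\le\Omega'\le(1+o(1))\,\Omega. \tag{17}$$

The inequalities $|\sinh x|\le|x|e^{|x|}$ and $\prod_{j\ge1}(1+x^2/j^2)=\sinh(\pi x)/(\pi x)\le e^{\pi|x|}$ give

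$$1\le|F(u)|^2\le e^{(2k\delta+\pi\beta\delta)|u|}=e^{(1/2-2\eta)z|u|}. \tag{18}$$

Let $u_0=(L\Omega')^{-1/2}$, so that $Lu_0\to0$ and $\Omega'u_0\to\infty$. The phase of $F$ is

$$\vartheta(u)=\omega_0u+\sum_{j\le k}\arctan\big(\beta\sinh(\delta u)/j\big).$$

On $|u|\le u_0$, both $\delta u$ and $\beta\sinh(\delta u)$ tend to zero uniformly. Hence, uniformly on this interval,

$$\vartheta'(u)=(1+o(1))\,\Omega',\qquad g(u)=(1+o(1))\,\Omega'\operatorname{sinc}\vartheta(u). \tag{19}$$

Finally, put

$$D'=(1-4\eta)D,\qquad A=\sqrt{D'/(\pi\Omega')},\qquad\Delta=A\Omega'.$$

Then $A\le C\sqrt m$. By (17), $\Delta^2=D'\Omega'/\pi\ge(1-12\eta-o(1))\sigma^2$.

**Step 2: The Peak Is a Signed Gaussian Mixture.** With $X=\sinh\delta u$,

$$\frac{\operatorname{Im}F(u)}u=\frac{\sin\omega_0u}u\operatorname{Re}P(X)+\cos(\omega_0u)\,\frac{\sinh\delta u}u\,\frac{\operatorname{Im}P(X)}X .$$

The last quotient is a polynomial of degree less than $k$. The absolute values of the coefficients of $P$ sum to

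$$\prod_{j\le k}(1+\beta/j)\le(k+\beta)^k/k!=e^{O(k)}=m^{o(1)}.$$

Each of $\sinh\delta u$, $\cos\omega_0u$ and $\operatorname{sinc}(u/\sqrt d)$ is an integral of exponentials against a measure of total variation at most one. Moreover,

$$\frac{\sin\omega_0u}u=\frac12\int_{-\omega_0}^{\omega_0}e^{\mathrm i\omega u}d\omega,\qquad\frac{\sinh\delta u}u=\frac12\int_{-\delta}^{\delta}e^{xu}dx .$$

Multiplying out gives

$$g(u)=\int e^{-su-u^2/(2V)}\,\nu(ds),\qquad\|\nu\|_{\mathrm{TV}}\le(\omega_0+\delta)\,m^{o(1)}\le L\,m^{o(1)}.$$

The complex measure $\nu$ is supported on points $s=x+\mathrm i\omega$ with $|x-z/4|\le\eta z$ and $|\omega|\le\omega_1$. Here $\omega_1=\omega_0+2\sqrt d=(1-\eta+o(1))\sqrt\ell$ in Case I, and $\omega_1=0$ in Case II.

Define

$$\gamma_s(\mu)=\sqrt{\frac V{V-1}}\,\exp\Big(\frac{Vs^2}2-\frac{(\mu+Vs)^2}{2(V-1)}\Big).$$

A Gaussian integral shows that $(\gamma_s*\varphi)(u)=e^{-su-u^2/(2V)}$. On the support of $\nu$,

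$$|\gamma_s|=e^{V\omega^2/(2(V-1))}\,\gamma_x\le m^{(1-\eta)/2+o(1)}\,\gamma_x .$$

Since $z/8\le x\le z/2$, we also have

$$\int_0^\infty\gamma_x*\varphi\le\min\big(1/x,\sqrt{2\pi V}\big)\le\frac CL,\qquad\int\gamma_x=\sqrt{2\pi V}\,e^{Vx^2/2}\le\frac{n}{m}\cdot\frac{m^{o(1)}}L .$$

For the last inequality, use $z^2=o(\ell)$ in Case I, and $Le^{z^2/4}\le Cn/m$ in Case II.

The real function $\gamma=\operatorname{Re}\int\gamma_s\,\nu(ds)$ therefore satisfies $\gamma*\varphi=g$ and

$$A\int|\gamma|\le n\,m^{-\eta/2+o(1)},\qquad A\int_0^\infty|\gamma|*\varphi\le m^{1-\eta/2+o(1)}. \tag{20}$$

**Step 3: The Base Measure.** Call $\int_0^\infty G*\varphi$ the *count* of a measure $G$. Start with the following four components. The bounds in the last row come from (20).

| Component | Mass | Count |
|---|---|---|
| Atom at $-z$ | $(1-4\eta)n$ | $(1-4\eta)m$ |
| Atom at $-2\eta z$ | $\eta m/\bar\Phi(2\eta z)\le\eta n$ | $\eta m$ |
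| Multiple of $\mathcal N(0,V-1)$ | $\eta m\le\eta n/2$ | $\eta m/2$ |
| Density $m^{\eta/4}A\lvert\gamma\rvert$ | $o(n)$ | $o(m)$ |

To reach mass $n$ and count $m$, we must add mass at least $(5\eta/2-o(1))n$ and count $(5\eta/2-o(1))m$. Since $m\le n/2$, the ratio of this count to this mass lies in $(0,1)$ for large $m$. One suitably placed atom supplies both.

Call the resulting measure $G$, and let $f=G*\varphi$. The first three components and (1) give

$$f(u)\ge D'e^{-zu-u^2/2}+cDe^{-2\eta zu-u^2/2}+cm\,e^{-u^2/(2V)}. \tag{21}$$

By (21) and Lemma A.1(a), $cD\le f(u)\le eD$ for $|u|\le1/L$.

**Step 4: Information.** By (16) and (18),

$$u^2g(u)^2\le e^{-zu/2+(1/2-2\eta)z|u|}\big(e^{-u^2/2}+e^{-4VL^2-u^2/V}\big).$$

The prefactor is at most $e^{-zu}$ for $u<0$ and equals $e^{-2\eta zu}$ for $u\ge0$. Its product with the first term in parentheses is therefore at most $Cf(u)/D$, by (21).

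For the second term, use $z|u|\le Vz^2/2+u^2/(2V)$. The product is then at most $L^{-1}e^{-u^2/(2V)}$, which is also at most $Cf(u)/D$. Thus $g^2/f\le C/(Du^2)$, and

$$\int_{|u|>u_0}\frac{g^2}f\le\frac C{Du_0}=o(\Omega'/D).$$

On $|u|\le u_0$, (21) gives $f\ge(1-o(1))D'$. Using (19), the substitution $u\mapsto\vartheta(u)$, and $\int\operatorname{sinc}^2=\pi$, we get

$$\int_{|u|\le u_0}\frac{g^2}f\le(1+o(1))\,\frac{\pi\Omega'}{D'}.$$

Together, these bounds give

$$A^2\int g^2/f\le1+o(1). \tag{22}$$

**Step 5: Putting It Together.** Let $\bar g=(A/n)\int g$. By (22) and Cauchy–Schwarz, $|\bar g|\le2/\sqrt n$ for large $m$. Define

$$\dot f=Ag-\bar gf,\qquad G_\theta(d\mu)=(1-\theta\bar g)\,G(d\mu)+\theta A\gamma(\mu)\,d\mu .$$

The measure $G_\theta$ has mass $n$. It is nonnegative for large $m$, because $A|\gamma(\mu)|\,d\mu\le m^{-\eta/4}G(d\mu)$. This proves (a).

The same domination gives $\sup|\dot f/f|=o(1)$. By (22),

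$$\int\dot f^2/f=A^2\int g^2/f-n\bar g^2\le1+o(1).$$

On $|u|\le1/L$, we have $|\bar gf|\le CD/\sqrt n\le C\sqrt D=o(\Delta)$. So (19) gives

$$\dot f(u)=\Delta\big(\operatorname{sinc}\vartheta(u)+o(1)\big)\qquad\text{for }|u|\le u_0. \tag{23}$$

Integrating over $|u|\le1/\Omega'$ shows that $\int\dot f^2/f\ge c\Delta^2/(D\Omega')\ge c$. This proves (b).

Finally, Cauchy–Schwarz gives $|\int_0^\infty f_\theta-m|\le2B\sqrt m$. Since $f_\theta\ge cmL$ on $|u|\le1/L$, every $t\in J_\theta$ satisfies $|t|\le Cm^{-1/3}/L$. By (2), $\Omega'|t|\to0$ on this set, and (23) proves (c). ∎

## D Additional Material for Section 4.3: Consequences

### D.1 Proof of Corollary 4.4

For $m\ge m_0$, where $m_0$ is a sufficiently large universal constant, the first claim follows from Theorem 4.3 and (1).

For $m<m_0$, we must show that $R(n,m)\asymp\log(en)$. The uncorrected estimator gives the upper bound, by Lemma A.1(b). For the lower bound, note that under any product prior the Bayes risk equals

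$$\mathbb E\sum_{i\in S}\operatorname{Var}(\mu_i\mid Y_i).$$

Gaussian priors with variance tending to infinity give $R(n,m)\ge m$ for all $m\le n$. This handles bounded $n$.

For large $n$, let $\mu_i=-z/2$ with probability $\bar\Phi(z)/\bar\Phi(z/2)$, and let $\mu_i=-z$ otherwise. On $[0,1/z]$, both components contribute density of order $zm/n$. So the posterior variance there is at least $cz^2$. Also,

$$\mathbb P(0\le Y_i\le1/z)\ge cm/n,\qquad\mathbb P(Y_i\ge0)\le2m/n .$$

With probability at least $cm(1-2m/n)^{n-1}$, exactly one observation is nonnegative and it lies in $[0,1/z]$. This probability is bounded below because $m<m_0$. That observation is selected, so $R(n,m)\ge cz^2\ge c\log(en)$.

For $m>n/2$, the unselected indices are those of the $n-m$ largest entries of $-Y$. Since $\sum_iY_i$ estimates $\sum_i\mu_i$ with risk $n$,

$$\big|\sqrt{R(n,m)}-\sqrt{R(n,n-m)}\big|\le\sqrt n .$$

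Together with $R(n,m)\ge m>n/2$, this proves the second claim.

The minimax risk for $T/m$ is $R(n,m)/m^2$. By the first claim, it is bounded away from zero when $m\le\log n$, and it tends to zero when $m\ge\log^2n$. Between these budgets, it is of order $(\log n)(\log\log\log n)/m$. This proves the last claim. ∎

### D.2 Proof of Theorem 4.5

**Upper Bound.** The proof of Theorem 4.2 shows that $|\hat T-T|\le|H(t_0)|+o_P(\sigma)$, uniformly in $\mu$. The variable $H(t_0)$ is a sum of independent centered terms, each bounded by $C\Omega=o(\sigma)$. Its variance satisfies (6).

By the Lindeberg theorem, every sequence of instances with $m\to\infty$ has a subsequence along which $H(t_0)/\sigma$ converges to a centered normal law of variance at most $1+2\eta$, possibly zero. Hence, for any fixed $x>\sqrt{1+2\eta}\,\bar\Phi^{-1}(\alpha/2)$, the half-width $x\sigma$ is valid for all large $m$. Let $\eta\to0$.

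**Lower Bound.** Suppose that, along a sequence with $m\to\infty$, estimators $\tilde T$ achieve coverage $1-\alpha$ with half-width $x\sigma$, where $x<\bar\Phi^{-1}(\alpha/2)$. Choose $\eta$ and $x'$ with

$$x/\sqrt{1-12\eta}<x'<\bar\Phi^{-1}(\alpha/2).$$

By (15), $\limsup\mathbb P_\theta(|\tilde\theta-\theta|>x')\le\alpha$ for every fixed $\theta$.

By Lemma C.1(b), we may pass to a subsequence along which $\int\dot f^2/f\to\iota\in(0,1]$. The log-likelihood ratio of $\mathbb P_\theta$ to $\mathbb P_0$ is $\sum_i\log(1+\theta\dot f(Y_i)/f(Y_i))$. Under $\mathbb P_0$, the scores $\dot f(Y_i)/f(Y_i)$ are centered and uniformly small. Taylor expansion and the Lindeberg theorem show that the log-likelihood ratio equals

$$\theta Z_m-\theta^2\iota/2+o_P(1),\qquad Z_m\overset d\to\mathcal N(0,\iota).$$

For such locally asymptotically normal experiments, the Hájek–Le Cam minimax theorem [17, Theorem 3.11.5] gives

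$$\sup_{\Theta\text{ finite}}\ \liminf_{m\to\infty}\ \max_{\theta\in\Theta}\ \mathbb P_\theta(|\tilde\theta-\theta|>x')\ge2\bar\Phi(x'\sqrt\iota)>\alpha .$$

This contradicts the preceding bound. ∎
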